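# Amplitude-Independent Robust Sampling Beyond Modulo: A Construction and a Lower Bound on the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless nonlinear operator can keep any input within the range of an analog-to-digital converter (ADC). For a wide class of such operators, noiseless samples above the Nyquist rate identify finite-energy bandlimited signals. Existing noise guarantees, however, depend on the amplitude or energy of the signal. We show that a suitable operator removes this dependence when the error is measured relative to the peak amplitude. For each $0<\delta\le1/2$, we construct an operator whose samples determine every real finite-energy bandlimited signal to within $\delta$ times the larger of its peak and the ADC range. It tolerates bounded noise of order $\delta/\log^2(1/\delta)$ times the range. The oversampling factor is an absolute constant, which is large and which we do not compute. The operator also tolerates small relative and additive errors at its input. When such input errors are allowed, however small, we prove that no memoryless operator gives a guarantee of this kind below 3.83 times the Nyquist rate, and that clipping, modulo and $\mu$-law modulo fail at every rate.

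## I. Introduction

An ADC has a finite range and a finite precision. Unlimited sampling addresses the range by folding the input with a modulo operator. Bhandari, Krahmer and Raskar [2] and Romanov and Ordentlich [3] showed that exact modulo samples determine a finite-energy bandlimited signal at any rate above the Nyquist rate. Azar, Mulleti and Eldar [1] extended this to operators that are invertible inside the ADC range and arbitrary outside it. Their class includes clipping, modulo, and a new $\mu$-law modulo operator. Their identifiability proof makes no use of the response outside the range.

Finite precision changes the picture. At a fixed rate, the noise level covered by the guarantee in [2] shrinks as the amplitude grows. Romero and Shafkulovska [4] proved that inverting uniform modulo samples is unstable in $L^2$ at every rate, and that a prior energy bound restores stability above the Nyquist rate.

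Floating-point formats suggest asking only for relative accuracy, but an exponent field of fixed length eventually overflows. Folding the logarithm of the input, as in $\mu$-law modulo or the mantissa encoding of [5], discards the exponent and leaves it to be inferred. Converters with memory can transmit changes of the fold count [6], under a bound on the increments of the signal.

These results leave open whether one memoryless operator can serve signals of all amplitudes at one rate and one noise level. The question is how much can be gained from the arbitrary response allowed in [1].

We construct such an operator. It keeps the sign and mantissa of each sample and replaces the exponent by one of finitely many colors. The recovery error is small relative to the peak amplitude, with no prior bound on amplitude, energy or duration. The oversampling factor is a large absolute constant, and we give no efficient decoder. Allowing small errors at the input of the operator, we also prove that oversampling by at least 3.83 is necessary, that the standard operators fail at every rate, and that no operator gives the same guarantee for normalized mean-squared error.

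Section II sets up the problem and Section III states the results. Section IV constructs the operator, and Section V treats the standard operators and the mean-squared error. The main theorem is proved in the Appendix.

Throughout, PW is the space of real finite-energy signals bandlimited to $[-\omega_m,\omega_m]$. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant. Pairs of exponents or log-amplitudes are measured in the maximum norm. For a bounded function $\phi$ on $\mathbb R$, we write $\phi(x,y)$ or $\phi(z)$, where $z=x+\mathrm iy$, for its Poisson extension
$$\phi(x,y)=\frac1\pi\int\frac{y\,\phi(t)}{(x-t)^2+y^2}\,dt,\qquad \phi(x,0)=\phi(x).$$

## II. Problem Statement

### A. Preliminaries

We scale amplitude and time so that the ADC range is $[-1,1]$ and the sampling interval is one. The oversampling factor is then $\mathrm{OF}=\pi/\omega_m$.

An *operator* is any function $\mathcal G:\mathbb R\to[-1,1]$, applied to each sample. Examples are clipping, the modulo operator $\mathcal M(x)=((x+1)\bmod2)-1$, and the $\mu$-law modulo operator
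$$\mathcal G(x)=\mathcal M\big(c\,\mathrm{sgn}(x)\log(1+\mu|x|)\big).\tag{1}$$
The parameters $c,\mu>0$ are fixed, since the front end does not know the amplitude of its input.

### B. Problem Formulation

For $f\in\mathrm{PW}$ and $n\in\mathbb Z$, we observe
$$y_n=\mathcal G\big(f(n)+e_n\big)+v_n,\qquad |e_n|\le\varepsilon(1+|f(n)|),\quad |v_n|\le\varepsilon.\tag{2}$$
Here $v_n$ covers quantization and output noise, while $e_n$ covers gain errors and input noise. The bounded-noise model of [1] is the case $e_n=0$. We always assume $0<\varepsilon\le1$.

We call $\mathcal G$ *$(\delta,\varepsilon)$-robust* at a given OF if some decoder returns, for every $f\in\mathrm{PW}$ and every observation (2), an estimate $\hat f$ with
$$\|f-\hat f\|_\infty\le\delta\max(1,\|f\|_\infty).\tag{3}$$

Two signals are *confusable* if they can produce the same observation. If (3) holds with $\delta<1$, the triangle inequality shows that confusable signals satisfy
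$$\frac{\max(1,\|f\|_\infty)}{\max(1,\|h\|_\infty)}\le\frac{1+\delta}{1-\delta}.\tag{4}$$

## III. Theoretical Guarantees

**Theorem 1 (Rates for amplitude-independent recovery).** *Consider the model (2).*

*(a) If*
$$\mathrm{OF}<\frac{\pi}{4\arctan e^{-\pi/2}}=3.83\ldots,$$
*then no operator is $(\delta,\varepsilon)$-robust for any $\delta<1$ and $\varepsilon>0$.*

*(b) There are absolute constants $\mathrm{OF}_0$ and $c_0>0$ with the following property. For every $0<\delta\le1/2$, there is an operator, equal to $x/2$ on $[-1,1]$, that is $(\delta,\varepsilon)$-robust at every $\mathrm{OF}\ge\mathrm{OF}_0$, with*
$$\varepsilon=c_0\,\delta/\log^2(1/\delta).$$

The proof is in the Appendix.

The operator in (b) is continuous and one-to-one inside the range, as in [1]. It can be followed by a uniform quantizer with
$$\log_2(1/\delta)+2\log_2\log(1/\delta)+O(1)$$
bits, whatever the amplitude of the signal. Its noise tolerance is optimal in the model (2) up to the logarithmic factor. Indeed, $f$ and $(1+\varepsilon)f$ are always confusable, which forces $\varepsilon\le3\delta$.

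Part (a) shows that the Nyquist threshold for identifiability in [1] does not extend to this notion of robustness, however the response outside the range is chosen.

The next result explains why we need a new operator and why the error is normalized by the peak.

**Theorem 2 (Limits at every rate).** *In the model (2), fix any OF, any $\varepsilon>0$ and any $\delta<1$.*

*(a) Modulo and $\mu$-law modulo are not $(\delta,\varepsilon)$-robust. Neither is any operator with limits at $\pm\infty$, such as clipping or a monotone compander.*

*(b) No operator admits a decoder satisfying (3) with both norms replaced by $L^2$ norms.*

The proof is in Section V. Theorems 1(a) and 2 use the input errors $e_n$. Theorem 1(b) holds with or without them.

## IV. A Robust Operator for All Amplitudes

### A. Coloring the Exponents

The coloring is an infinite concatenation [7] of Reed–Solomon codes of dimension two. Like a synchronization string [8], it indexes arbitrarily many positions with a fixed alphabet.

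Let $L\ge32$ be a power of two. For $i\ge0$, put
$$n_i=4^iL,\qquad u_0=1,\qquad u_{i+1}=n_iu_i.$$
Let $\mathbb F_i$ be the field with $16n_i$ elements, and identify $\{0,\dots,n_i-1\}$ with a subset of it. Set $\mathcal A_i=\{0,\dots,n_i-1\}\times\mathbb F_i$.

Since $|\mathcal A_{i+1}|=|\mathbb F_i|^2$, we can fix a bijection $\xi\mapsto\pi_\xi$ from $\mathcal A_{i+1}$ to the polynomials of degree at most one over $\mathbb F_i$, with $\pi_{(0,0)}=0$. Define $\chi_i:\mathbb N_0\to\mathcal A_i$ by $\chi_i(0)=(0,0)$ and
$$\chi_i(Jn_i+t)=\big(t,\ \pi_{\chi_{i+1}(J)}(t)\big),\qquad 0\le t<n_i.\tag{5}$$
The recursion terminates because a positive argument decreases at each step.

The *color* of $a$ is $\chi(a)=\chi_0(a)$. There are at most $16L^2$ colors, and $\chi(a)=\chi(b)$ implies $L\mid a-b$.

### B. The Operator and the Decoder

For a positive integer $K$, define the exponent and mantissa of $x$ by
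$$a(x)=\lfloor\log(1+x^2)\rfloor,\qquad m(x)=\big\lfloor K\big(\log(1+x^2)-a(x)\big)\big\rfloor.$$
Number the possible triples $(\mathrm{sgn}(x),m(x),\chi(a(x)))$ from $1$ to $32KL^2$, and let $\iota(x)$ be the number assigned to $x$. Set
$$\mathcal G(x)=\begin{cases}x/2,&|x|\le1,\\[2pt] \dfrac12+\dfrac{\iota(x)}{64KL^2},&|x|>1,\end{cases}\qquad\quad \varepsilon=\frac1{200KL^2}.\tag{6}$$
The decoder returns any signal in PW that could have produced the observation. It therefore suffices to bound the distance between confusable signals $f_1,f_2$.

Write $F_j=1+f_j^2$, and let $a_n,b_n$ be the exponents of the two perturbed inputs at time $n$. The output levels in (6) are more than $2\varepsilon$ apart. So either both perturbed inputs lie in $[-1,1]$ and differ by at most $4\varepsilon$, or both lie outside and have the same triple. In either case,
$$\chi(a_n)=\chi(b_n),\qquad |a_n-\log F_1(n)|\le2,\qquad |b_n-\log F_2(n)|\le2.\tag{7}$$
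For $|x|\ge1$, the derivative of $\log(1+x^2)$ with respect to $\log|x|$ is at least one. Hence we also have
$$a_n=b_n\quad\Longrightarrow\quad |f_1(n)-f_2(n)|\le\frac2K\max_j\sqrt{F_j(n)}.\tag{8}$$

### C. Pairs of Equal Color

The pairs $(a,b)$ of equal color have positive density in the plane. Nevertheless, a small deformation of a linear form maps those with $a\ne b$ into a sparse subset of the line. The picture is similar to that of curves avoiding the holes of a Sierpiński carpet of positive area [9].

Define scales $r_{2i}=u_i$ and $r_{2i+1}=\sqrt{u_iu_{i+1}}$, and put $\theta_\nu=\sqrt{r_\nu/r_{\nu+1}}$. With $i=\lfloor\nu/2\rfloor$, we have $\theta_\nu=n_i^{-1/4}$ and $r_{\nu+1}\le n_i^{i+1}$. Consequently,
$$\sum_\nu\theta_\nu\le\Theta_L:=\sum_\nu\theta_\nu\log r_{\nu+1}\longrightarrow0\quad\text{as }L\to\infty.\tag{9}$$

**Lemma 1.** *Suppose $\Theta_L\le1/2$ and $k\ge1$. Let $\Lambda(p)$ be $2p_1+p_2$ or $p_1+2p_2$. For the indices $\nu$ with $r_{\nu+1}\le2k$, there are $2\theta_\nu$-Lipschitz functions $\psi_\nu:\mathbb R^2\to[0,\theta_\nu r_{\nu+1}]$ whose sum $\psi$ has the following property. If $\chi(a)=\chi(b)$ and $0<|a-b|\le2k$, then for one of these indices*
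$$\operatorname{dist}\big((\Lambda+\psi)(a,b),\ \theta_\nu r_{\nu+1}\mathbb Z\big)\le5r_\nu.\tag{10}$$

*Proof.* Say that an equal-colored pair with $a\ne b$ has order $i$ if the labels $\chi_l(\lfloor a/u_l\rfloor)$ and $\chi_l(\lfloor b/u_l\rfloor)$ agree for all $l\le i$ and differ for $l=i+1$. The first components of these labels are the mixed-radix digits of $a$ and $b$. Hence the order exists, and $u_{i+1}$ divides $a-b$.

Consider the pairs of order $i$ in a cell $u_{i+1}(J,J')+[0,u_{i+1})^2$. By (5), their common digit $t$ is the unique point at which two distinct polynomials of degree at most one agree. So all these pairs lie within $u_i$ of the single point
$$u_{i+1}(J,J')+tu_i(1,1).$$
If $tu_i\le u_{i+1}-r_{2i+1}$, put this point in a set $\mathcal C_{2i}$. Otherwise the pairs lie within $r_{2i+1}$ of the set $\mathcal C_{2i+1}:=u_{i+1}\mathbb Z^2$.

Each $\mathcal C_\nu$ is then $r_{\nu+1}$-separated. Every pair in the statement lies within $r_\nu$ of some $\mathcal C_\nu$ with $r_{\nu+1}\le|a-b|\le2k$.

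In decreasing order of $\nu$, define
$$\psi_\nu(p)=\sum_{c\in\mathcal C_\nu}h_{\nu,c}\Big(1-\frac{2|p-c|}{r_{\nu+1}}\Big)_+.$$
Choose $h_{\nu,c}\in[0,\theta_\nu r_{\nu+1})$ so that $\Lambda+\sum_{\nu'\ge\nu}\psi_{\nu'}$ takes a value in $\theta_\nu r_{\nu+1}\mathbb Z$ at $c$. The tents do not overlap, which gives the stated bounds on $\psi_\nu$. Finally, $\Lambda+\sum_{\nu'\ge\nu}\psi_{\nu'}$ is 4-Lipschitz and $0\le\sum_{\nu'<\nu}\psi_{\nu'}\le r_\nu$. This proves (10). ∎

The Appendix supplies the opposing fact. When the logarithm of a highly oversampled signal rises, however slowly or irregularly, its samples come close to most intermediate levels. By Lemma 1, two signals with equal colors cannot do this together while their exponents differ.

## V. Standard Operators and Mean-Squared Error

We now prove Theorem 2. By passing to a smaller band, we may assume $\omega_m<\pi$.

### A. Clipping, Modulo and $\mu$-Law Modulo

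We use the following result of [4, Theorem 2.1 and Proposition 4.6]. For every $\eta>0$, there are $f_0\in\mathrm{PW}$ and a nonzero, finitely supported integer sequence $z_n$ such that $\sum_n|f_0(n)-z_n|^2\le\eta^2$.

Given $B\ge1$ and $X\ge2$, take $\eta=\varepsilon/(BX)$. Input errors can then move the samples of $Xf_0$ and $BXf_0$ to $Xz_n$ and $BXz_n$. The two signals are confusable in each of the following cases.

- For modulo, take $X=2$ and any integer $B$.
- For an operator with limits at $\pm\infty$, take $X$ large and any $B$.
- For (1), take $c\log B\in2\mathbb N$. The inputs $x$ and $Bx+\mathrm{sgn}(x)(B-1)/\mu$ have equal outputs. The extra term is covered by the relative input error once $X\ge2/(\mu\varepsilon)$.

Since $\|Xf_0\|_\infty\ge1$ and $B$ can be arbitrarily large, (4) fails. ∎

### B. Normalized Mean-Squared Error

The idea is to hide the two ends of a long plateau under large pulses. Fix $B>1$. Since $\mathcal G$ is bounded, there are powers $1\le a<b$ of $B$ with $|\mathcal G(a)-\mathcal G(b)|\le\varepsilon$.

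Take a Schwartz function $\varphi\in\mathrm{PW}$ of integral one, and let $p_N=\varphi*\mathbf 1_{[-R/2,N+R/2]}$. For a large integer $R$, independent of $N$, we have $b|p_N-1|\le\varepsilon/2$ on $[0,N]$ and $b|p_N|\le\varepsilon/2$ outside $[-R,N+R]$.

The sample sequences of PW, restricted to $n\ge-R$, are dense in $\ell^2$. Indeed, a sequence on this half-line that is orthogonal to all of them has a Fourier transform vanishing on an interval. It is therefore zero, by the boundary uniqueness theorem for $H^2$ [11].

Thus, for any $X$, some $w_0\in\mathrm{PW}$ has samples within $\varepsilon/4$ of $X$ for $-R\le n<0$, and within $\varepsilon/4$ of zero for $n\ge0$. Put
$$w(t)=w_0(t)+w_0(N-t),\qquad f=w+bp_N,\qquad h=w+ap_N.$$
For $0\le n\le N$, input errors can move the two samples to $b$ and $a$. At every other sample, $|f(n)-h(n)|\le\varepsilon(1+|f(n)|)$ once $X$ is large, independently of $N$. So $f$ and $h$ are confusable.

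As $N\to\infty$, both $L^2$ norms diverge and their ratio tends to $b/a\ge B$. Since $B$ is arbitrary, the $L^2$ version of (4) fails. ∎

## VI. Conclusion

The response of an operator outside the ADC range is irrelevant to noiseless identifiability, but it matters under noise. A suitable response gives fixed peak-relative accuracy at all amplitudes, with a fixed rate and a fixed number of bits. In the model (2), the critical oversampling factor for this guarantee is finite and at least $3.83\ldots$. The upper bound from our proof is far too large for hardware. The exact critical factor, and the existence of an efficient decoder, remain open.

## Appendix

We prove the lower bound of Theorem 1 first, and then the upper bound.

### A. Necessary Part

By passing to a smaller band if necessary, we may assume $\omega_m<\pi$. The hypothesis on OF is equivalent to
$$e^\pi\tan^2(\omega_m/4)>1.\tag{11}$$
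Shift time so that the samples are taken on $\mathbb Z+\frac12$. Let $t_j=j-\frac12$ and $S=\{\pm t_1,\dots,\pm t_N\}$.

*A signal vanishing on $S$.* Let $E_N$ be the distance in $L^2[-\omega_m,\omega_m]$ from the constant $1$ to the span of the functions $\cos(t_j\omega)$, $j\le N$. Let $U$ be the residual of the orthogonal projection, and put
$$h_0(t)=E_N^{-1}\int_{-\omega_m}^{\omega_m}U(\omega)\cos(\omega t)\,d\omega.$$
Then $h_0\in\mathrm{PW}$ vanishes on $S$, $h_0(0)=E_N$, and $\|h_0\|_\infty\le\sqrt{2\pi}$.

The span consists of the functions $\cos(\omega/2)P(\sin^2(\omega/2))$ with $\deg P<N$. With $c=\sin(\omega_m/2)<1$, this gives
$$E_N^2=2\min_{\deg P<N}\int_{-c}^c\big|(1-v^2)^{-1/2}-P(v^2)\big|^2\sqrt{1-v^2}\,dv.$$
By Bernstein's theorem [12], a function that polynomials of degree $n$ approximate on $[-c,c]$ with error $O(\varrho^{-n})$ extends analytically inside the ellipse with foci $\pm c$ and semi-axis sum $c\varrho$. This also holds for $L^2$ error, since the uniform norm of such a polynomial is $O(n)$ times its $L^2$ norm. The singularity $v=1$ lies on the ellipse with $\varrho=\cot(\omega_m/4)$. Hence
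$$\limsup_{N\to\infty}E_N^{1/N}\ge\tan^2(\omega_m/4).\tag{12}$$

*A multiplier with poles on $S$.* We use a Chebyshev–Markov rational function [13]. Put $w=\sqrt{N^2-t^2}$, $w_j=\sqrt{N^2-t_j^2}$, and
$$R(t)=\frac{\prod_{j=1}^N(w_j+w)^2+\prod_{j=1}^N(w_j-w)^2}{2\prod_{j=1}^N(t^2-t_j^2)}.$$
The numerator is even in $w$, so it is a real polynomial in $t$. For real $|t|\ge N$, we have $|w_j\pm w|^2=t^2-t_j^2$, and so $|R(t)|\le1$. The zeros of $h_0$ cancel the poles of $R$, whence $Rh_0\in\mathrm{PW}$. Moreover,
$$|R(0)|\ge\tfrac12\exp\Big(2\sum_{j=1}^N\operatorname{arccosh}\frac N{t_j}\Big)=e^{(\pi+o(1))N},$$
because $\int_0^1\operatorname{arccosh}(1/v)\,dv=\pi/2$. By (11) and (12), we can fix $N$ so that $|(Rh_0)(0)|/\|h_0\|_\infty$ is as large as we wish.

*Two confusable signals.* Choose a finite set $\mathcal V\subset\mathbb R$ such that every value of $\mathcal G$ lies within $\varepsilon$ of $\mathcal G(\mathcal V)$. Point evaluations on PW are linearly independent. So for each of the finitely many maps $S\to\mathcal V$, we can fix an interpolant in PW.

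All these interpolants have modulus at most $\varepsilon$ at the samples outside some finite set $S'\supset S$. Perturb $h_0$ slightly, keeping it zero on $S$, so that it has no zero on $S'\setminus S$. The ratio above stays large.

For $X>0$, set
$$f=X\big(1+\tfrac\varepsilon2R\big)h_0,\qquad h=Xh_0+u.$$
Here $u$ is one of the fixed interpolants, chosen so that $|\mathcal G(u(t))-\mathcal G(f(t))|\le\varepsilon$ on $S$. On $S$, output noise can make the two observations equal.

At every other sample, $|f-Xh_0|\le\varepsilon|f|$. For large $X$, we also have $|h-Xh_0|=|u|\le\varepsilon(1+|h|)$ there. So input errors can move both samples to the value of $Xh_0$.

Thus $f$ and $h$ are confusable. As $X\to\infty$, the ratio of their peaks tends to at least
$$\frac\varepsilon2\,\frac{|(Rh_0)(0)|}{\|h_0\|_\infty}-1.$$
This contradicts (4). ∎

### B. Sufficient Part

Let $f_1,f_2$ be confusable for the operator (6). Put
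$$\sigma=2\omega_m,\qquad A^2=\max_j\|F_j\|_\infty,\qquad \phi_j=\log(F_j/A^2)\le0.$$
Both $\phi_j$ are bounded and Lipschitz, and both tend to $-2\log A$ at $\pm\infty$. We assume $\sigma\le10^{-4}$ throughout.

We use two standard facts. The first is Harnack's inequality. A nonnegative harmonic function $w$ satisfies $|\nabla w|\le w/y$ in the upper half-plane, and $|\nabla w|\le2w/r$ at the center of a disc of radius $r$.

For the second, let $F$ be entire of exponential type at most $\sigma$, and bounded between positive constants on $\mathbb R$. Let $\phi=\log F$ on $\mathbb R$. The Nevanlinna representation [14] states that, for some $\tau\le\sigma$,
$$\log|F(z)|=\phi(z)+\tau y+\sum_\zeta\log\left|\frac{z-\bar\zeta}{z-\zeta}\right|,\qquad y>0,$$
where $\zeta$ runs over the zeros in the lower half-plane. Hadamard's product gives $\partial_y\log|F|=\sum_\zeta\partial_y\log|(z-\zeta)(z-\bar\zeta)|$. Comparing the two,
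$$\rho:=\sigma+\partial_y\phi=\sigma-\tau+2\sum_\zeta\frac{y+|\mathrm{Im}\,\zeta|}{|z-\zeta|^2}\ge0.\tag{13}$$
In particular,
$$\phi(x)\le\phi(x,y)+\sigma y.\tag{14}$$
We write $\rho_j=\sigma+\partial_y\phi_j$. These functions are nonnegative and harmonic.

#### 1) Slow variation

**Lemma 2.** *There is $\eta=\eta(\sigma)>0$, tending to zero with $\sigma$, such that for every $k>0$, the bound $\phi_j(x,k)\ge-2k$ implies $|\partial_x\phi_j(x,k)|\le\eta$.*

*Proof.* The function $w(z)=-\phi_j(x+kz)/k$ is nonnegative and harmonic, with $w(\mathrm i)\le2$ and $\partial_yw\le\sigma$. If the lemma failed, Harnack's compactness theorem would give a limit $w\ge0$ with $\partial_yw\le0$ and $\partial_xw(\mathrm i)\ne0$.

If $-\partial_yw$ were not identically zero, Harnack's inequality would give $-\partial_yw(0,y)\ge c/y$ for $y\ge1$ and some $c>0$. Then $w$ would become negative. So $w$ depends only on $x$. Being harmonic and nonnegative, it is constant, a contradiction. ∎

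#### 2) Regular points

Fix one of the two forms $\Lambda$ of Lemma 1, and put $s=\Lambda(\phi_1,\phi_2)$. Call $x\in\mathbb R$ *regular* if
$$s(z)\le s(x)+|z-x|/500$$
throughout the upper half-plane. Define
$$p(x)=\big(\phi_1(x,1)+2\log A,\ \phi_2(x,1)+2\log A\big).$$

**Lemma 3.** *If $x$ and $x'$ are regular, then*

*(i) $|\partial_y\phi_j(x,y)|\le1/100$ for all $y>0$;*

*(ii) $|p(x)-p(x')|\le11|x-x'|$;*

*(iii) $|p(x)-(a_n,b_n)|\le12$ for $n=\lfloor x\rfloor$.*

*Proof.* On the disc of radius $y$ about $x+\mathrm iy$, the function $s(x)+y/250-s$ is nonnegative. By (14), its value at the center is at most $(1/250+3\sigma)y$. Hence
$$|\nabla s(x,y)|\le0.008+6\sigma,\qquad \rho_j(x,y)\le3\sigma+\partial_ys(x,y)\le1/100.\tag{15}$$
This proves (i).

Next, we claim that if $\rho_j(\xi,1)\le1/30$ at some real $\xi$, then
$$\big|\phi_j(t)-\phi_j(\xi,1)-(t-\xi)\,\partial_x\phi_j(\xi,1)\big|\le1\qquad\text{for }|t-\xi|\le1.\tag{16}$$
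Harnack's inequality gives $\rho_j(t,1)\le1/10$ and $|\partial_x^2\phi_j(t,1)|=|\partial_y\rho_j(t,1)|\le1/10$. By (13), every zero $\zeta$ then satisfies $|t+\mathrm i-\zeta|\ge2$. Comparing the terms of (13) yields $\rho_j(t,y)\le4\rho_j(t,1)\le0.4$ for $0<y\le1$. Integrating horizontally and then vertically proves (16).

We now bound the slope of $\omega=\phi_1-\phi_2$ at $z_0=x+\mathrm iy$, where $y\ge1$. The functions $S_j=-\partial_x\phi_j+\mathrm i\rho_j$ are analytic and have nonnegative imaginary part. With $c=1/30$, both factors of
$$\Phi(z)=\prod_{j=1}^2\frac{c}{S_j(z)-\mathrm{Re}\,S_j(z_0)+\mathrm ic}$$
have modulus at most one. By (15), $|\Phi(z_0)|\ge1.3^{-2}>1/2$. The maximum principle for bounded analytic functions gives a point $\xi+\mathrm i$ at which both factors exceed $1/2$ in modulus. At that point $\rho_j<c$, and $\partial_x\phi_j$ differs from its value at $z_0$ by less than $2c$.

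By (7), $\omega(n)\in L\mathbb Z+[-4,4]$ for every integer $n$. Applying (16) at $\lfloor\xi\rfloor$ and $\lfloor\xi\rfloor+1$, we obtain
$$\partial_x\omega(z_0)\in L\mathbb Z+[-13,13].$$
This holds for every $y\ge1$, and $\partial_x\omega(x,y)\to0$ as $y\to\infty$. Since $L\ge32$, continuity forces $|\partial_x\omega(x,y)|\le13$. Together with (15), this gives
$$|\partial_x\phi_j(x,y)|\le9\qquad\text{for }y\ge1.$$

Now (iii) follows from (16) and (7). For (ii), join $(x,1)$ to $(x',1)$ by going up to height $d=\max(1,|x-x'|)$, across, and down. Part (i) controls the vertical pieces. On the horizontal piece, Harnack's inequality gives $|\partial_x^2\phi_j|\le e/(100d)$, so $|\partial_x\phi_j|\le10$. ∎

#### 3) First passage through a level

The next lemma produces regular points, with no restriction on the time that a function takes to rise. Its proof applies to the running maximum a form of the Hamiltonian identity for monotone solutions of half-Laplacian equations [10].

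**Lemma 4.** *Let $q$ be bounded and Lipschitz on $\mathbb R$, with $\partial_yq\ge-\kappa$ in the upper half-plane for some $\kappa>0$. Suppose that $q\le\alpha$ on a left half-line and $m=\sup q-\alpha>0$. For $t\in(\alpha,\alpha+m)$, let $x_t$ be the first point at which $q=t$. If $\beta\ge16\kappa$, then*
$$q(z)\le t+\beta|z-x_t|\qquad\text{whenever }\mathrm{Im}\,z\ge0,$$
*for all $t$ outside a set of measure at most $C\kappa m/\beta$.*

*Proof.* Let $\bar q(x)=\max(\alpha,\sup_{x'\le x}q(x'))$. This function is nondecreasing and Lipschitz, and $\int\bar q'=m$. For $x'\le x$,
$$q(x')\le q(x',y)+\kappa y\le\bar q(x,y)+\kappa y.$$
Hence $\bar q(x)\le\bar q(x,y)+\kappa y$. The semigroup property of the Poisson kernel then gives $\partial_y\bar q\ge-\kappa$.

Put
$$T(z)=\partial_y\bar q+\mathrm i\,\partial_x\bar q=\frac1\pi\int\frac{\bar q'(v)}{v-z}\,dv,\qquad E=T^2+2\kappa T.$$
Then $\mathrm{Im}\,E=2\,\partial_x\bar q\,(\partial_y\bar q+\kappa)\ge0$, and $\pi y|E(\mathrm iy)|\to2\kappa m$ as $y\to\infty$. By Herglotz's theorem, $E$ is the Cauchy transform of a positive measure of mass $2\kappa m$. The weak-type maximal inequality for Cauchy transforms [11, Chs. I and III] gives
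$$\Big|\Big\{x:\sup_{y>0}|E(x+\mathrm iy)|>v\Big\}\Big|\le C\kappa m/v\qquad(v>0).$$

Write $T^*(x)=\sup_{y>0}|T(x+\mathrm iy)|$. If $|T|>\tau\ge4\kappa$, then $|E|>\tau^2/2$. So $|\{T^*>\tau\}|\le C\kappa m/\tau^2$ for all $\tau\ge4\kappa$. Since $\bar q'\le T^*$ almost everywhere, the image of $\{T^*>\tau\}$ under $\bar q$ has measure at most
$$\int_{\{T^*>\tau\}}T^*\le C\kappa m/\tau.$$

Take $\tau=\beta/4$. For $t$ outside this image, $T^*(x_t)\le\tau$. Let $z=x+\mathrm iy$ and $d=|z-x_t|$. Applying Harnack's inequality to $\partial_x\bar q\ge0$ at height $d$, we get
$$q(z)\le\bar q(x,d)+\kappa d\le\bar q(x_t,d)+(e\tau+\kappa)d\le t+\big((1+e)\tau+\kappa\big)d.$$
The last coefficient is at most $4\tau=\beta$. ∎

#### 4) Comparing the two envelopes

**Lemma 5.** *There are absolute constants $\sigma_0>0$, $L_0$ and $k_0\ge1$ such that, if $\sigma\le\sigma_0$, $L\ge L_0$ and $k\ge k_0$, then no point $x_0$ satisfies*
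$$\min_j\phi_j(x_0,k)=-k\qquad\text{and}\qquad\max_j\phi_j(x_0,k)\ge-k/10.$$

*Proof.* Suppose that $x_0$ is such a point. Below, $o(\cdot)$ refers to the limit $\sigma+1/L+1/k\to0$. All estimates are uniform in the signals, and in particular in $A$.

*Step 1: finding a rise.* Let $Q(x)=(\phi_1(x,k),\phi_2(x,k))$. Its coordinates differ by at least $0.9k$ at $x_0$ and have a common limit at $-\infty$. So there is a largest $x_1<x_0$ with $|Q(x_1)-Q(x_0)|=k/20$.

One of the two forms $\Lambda$ differs by at least $k/20$ between $Q(x_1)$ and $Q(x_0)$. Use that form to define $s$ and the regular points. Rename $x_0,x_1$ as $x_-,x_+$ so that
$$s(x_+,k)\ge\alpha+k/20,\qquad \alpha:=s(x_-,k)\ge-2.25k.$$
Reversing time if necessary, assume $x_-<x_+$.

Put $R=k/\sqrt\eta$ and $J=[x_--R,x_++R]$. By Lemma 2 and continuity, $Q$ varies by $o(k)$ on each of the two end pieces of length $R$. Thus
$$|Q(x)-Q(x_0)|\le k/20+o(k)\qquad\text{on }J.\tag{17}$$
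By (14), we also have $s\le\alpha+o(k)$ on $[x_--R,x_-]$.

The Poisson kernel at height $k$ has mass $1-o(1)$ on $[-R,R]$, and $s\le0$. Hence some real $x^*$ with $|x^*-x_+|\le R$ satisfies $s(x^*)\ge\alpha+k/20-o(k)$. Necessarily $x^*>x_-$.

*Step 2: deforming the levels.* By Lemma 3(ii), the restriction of $p$ to the regular points extends, coordinate by coordinate, to an 11-Lipschitz map $\tilde p:\mathbb R\to\mathbb R^2$. If there are no regular points, take $\tilde p$ constant.

Let $\psi$ be given by Lemma 1, and put $\gamma(x)=(\psi\circ\tilde p)(x,1)$. Over a distance $v$, the function $\psi_\nu\circ\tilde p$ changes by at most $C\theta_\nu\min(v,r_{\nu+1})$. The Poisson kernel at height one, and the gradient of the kernel at all heights $y\ge1$, are $O(1/(1+v^2))$. Also,
$$\int_0^\infty\frac{\min(v,r_{\nu+1})}{1+v^2}\,dv\le C\log r_{\nu+1}.$$
By (9), it follows that
$$0\le\gamma\le o(k),\qquad |\gamma-\psi\circ\tilde p|=o(1),\qquad |\nabla\gamma|=o(1),$$
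where the last bound holds throughout the half-plane.

Fix a smooth nondecreasing function $W_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Its Poisson extension has bounded gradient. So $W(x)=3kW_0((x_--x)/R)$ satisfies $|\nabla W|\le Ck/R=o(1)$. Define
$$q=s+\gamma-W.$$
Then $\partial_yq\ge-o(1)$ and $q\le o(k)$ everywhere. Moreover, $q\le\alpha+o(k)$ on $(-\infty,x_-]$, while $q(x^*)\ge\alpha+k/20-o(k)$.

*Step 3: most first passages are regular.* Apply Lemma 4 with base level $\alpha+k/100$ and $\beta=1/1000$. Here $m\le3k$ and $\kappa=o(1)$. For every level $t$ in
$$I=(\alpha+k/100,\ \alpha+k/25),$$
we have $x_t\in(x_-,x^*]\subset J$ and $W(x_t)=0$. Since $|\nabla(\gamma-W)|=o(1)$, the point $x_t$ is regular for all $t\in I$ outside a set of measure $o(k)$.

*Step 4: few first passages are regular.* Suppose $t\in I$ and $x_t$ is regular, and put $n=\lfloor x_t\rfloor$. Lemma 3(i) gives $|\phi_j(x_t,1)-\phi_j(x_t,k)|\le k/100$. With (17) and Lemma 3(iii), this yields
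$$k/2\le|a_n-b_n|\le2k.$$
By (7), Lemma 1 applies to $(a_n,b_n)$. Lemma 3 and Step 2 also give
$$t=s(x_t)+\gamma(x_t)=(\Lambda+\psi)(a_n,b_n)-6\log A+O(1).$$
Therefore $t+6\log A$ lies within $Cr_\nu$ of $\theta_\nu r_{\nu+1}\mathbb Z$, for some $\nu$ with $r_{\nu+1}\le2k$.

For each $\nu$, this condition defines a periodic set of period at most $2k$ and density $O(\theta_\nu)$. By (9), these sets together cover a part of $I$ of measure $o(k)$. Since $|I|=0.03k$, this contradicts Step 3. ∎

#### 5) Completion of the proof

Decrease $\sigma_0$ so that $\sigma_0\le10^{-4}$ and $100\eta(\sigma)+\sigma\le1/20$ for all $\sigma\le\sigma_0$. Put $\mathrm{OF}_0=2\pi/\sigma_0$. Let $L$ be the least power of two that is at least $\max(32,L_0,400\log K+4)$.

Write $d=f_1-f_2$ and $D=\|d\|_\infty$, and let $|d(x_0)|=D$. We claim that
$$D\le2C_0A/K,\qquad C_0=e^{k_0/40}.\tag{18}$$

First we choose a scale $k$. If $\min_j\phi_j(x_0,k_0)\ge-k_0$, set $k=k_0$. Otherwise, continuity and boundedness give $k>k_0$ with $\min_j\phi_j(x_0,k)=-k$. In this second case, Lemma 5 gives $\phi_j(x_0,k)<-k/10$ for both $j$. Lemma 2 and (14) then give $\phi_j(x)\le-k/20$ for $|x-x_0|\le100k$. In both cases,
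$$\phi_j(x_0,k)\ge-k,\qquad \sqrt{F_j(x)}\le C_0Ae^{-k/40}\quad\text{for }|x-x_0|\le100k.\tag{19}$$
If $k\ge40\log K$, then (18) follows at once.

Suppose instead that $k<40\log K$ and that (18) fails. Consider
$$H=(d/D)^{400}F_1F_2/A^4.$$
This function has exponential type at most $202\sigma\le1/2$, and $0\le H\le1$ on $\mathbb R$. Let $n$ be an integer with $|n-x_0|\le100k$.

- If $a_n=b_n$, then (8) and (19) give $|d(n)|/D\le e^{-k/40}$.
- If $a_n\ne b_n$, then $|a_n-b_n|\ge L$, so (7) gives $\min_j\phi_j(n)\le4-L\le-10k$.

In either case, $H(n)\le e^{-10k}$.

On the other hand, apply (14) to $\log((d/D)^2+\kappa)$ and let $\kappa\downarrow0$. Together with (19), this shows that the Poisson average of $\log H$ at $(x_0,k)$ is at least $-200\sigma k-2k\ge-2.5k$. Half of the mass of the kernel lies in $[x_0-k,x_0+k]$, and $\log H\le0$. So $H(t)\ge e^{-5k}$ at some point $t$ of that interval.

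Let $N=\lceil10k\rceil$ and
$$w(x)=\left(\frac{\sin((x-t)/N)}{(x-t)/N}\right)^N.$$
Then $w(t)=1$, $|w|\le1$, and $|w(x)|\le e^{-10k}$ for $|x-x_0|\ge100k$. Hence $|Hw|\le e^{-10k}$ at every integer.

The product $Hw$ has type at most $3/2$, so Bernstein's inequality [14] gives $\|(Hw)'\|_\infty\le\frac32\|Hw\|_\infty$. Every real point is within $1/2$ of an integer. Therefore
$$e^{-5k}\le\|Hw\|_\infty\le4\sup_n|(Hw)(n)|\le4e^{-10k}.$$
This is false for $k\ge1$, which proves (18).

Finally, $A\le2\max(1,\|f_1\|_\infty)+D$. With $K=\lceil8C_0/\delta\rceil$, (18) gives $D\le\delta\max(1,\|f_1\|_\infty)$, which is (3). Since $K=O(1/\delta)$ and $L=O(\log(1/\delta))$, the tolerance in (6) is at least $c_0\delta/\log^2(1/\delta)$. ∎
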